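# How much update-proportional noise can federated learning tolerate? A sharp threshold and exponential lower bounds for worst-case masks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Federated learning; Noise masking; Relative gradient error; Round complexity; Lower bounds

## Abstract

A client in federated learning (FL) can mask its update with noise proportional to the update and reject noise that turns the update too far. We determine what this guarantee allows a server to achieve. Each client reports its gradient with a worst-case relative error of at most $\alpha<1$. The local losses are convex and $L$-smooth, their average is $\mu$-strongly convex, and $\kappa=L/\mu\ge4$. We prove that the tolerable noise has a sharp threshold at $\alpha^2\kappa=1$, however many clients participate. Suppose the clients share a minimizer. Below the threshold, the optimal number of rounds in high dimension is $\Theta\big(\frac{\sqrt\kappa}{1-\alpha^2\kappa}\log\frac1\varepsilon\big)$ for relative accuracy $\varepsilon\le\kappa^{-2}$. Above it, every randomized server needs a number of rounds exponential in the dimension $d$ just to halve the excess loss, even for two quadratic clients. With heterogeneity $\Gamma$, the best excess loss attainable below the threshold in subexponentially many rounds is $\alpha^2\kappa\Gamma/(1-\alpha^2\kappa)$, up to a factor $1-1/\kappa$. Finally, for every $\alpha\in(0,1)$, a single strongly convex loss with $\log\kappa=O(d\log(d/\alpha))$ can require $\Omega(2^d)$ masked gradients. The polynomial complexity of cutting-plane methods therefore does not survive any fixed relative error when function values are unavailable.

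## 1. Introduction

FL trains a shared model from updates computed on clients' private data [2]. Since the updates reveal information about the data, clients often perturb them. Liu et al. [1] proposed a perturbation with two features: the noise has $c$ times the norm of the local update, and it is redrawn until the perturbed update lies within a prescribed angle of the true one. They argued that such noise vanishes as training converges and cancels across the $K$ clients. They concluded that $c$ can be about as large as $K$ without harming accuracy or convergence rate.

This raises a basic question. **If every client limits the size and direction of its noise relative to its own update, how much noise can the federation tolerate?**

Fresh zero-mean noise can be removed by repeating a query and averaging, and a curious server can do this for each client separately. A mask intended to last must resist such averaging. We therefore keep the deterministic guarantee of [1] and make no assumption on the distribution of the noise. We also allow the server to run any algorithm. For one client, gradient descent converges at every acute angle [3], so one might expect the same of a sufficiently clever federated server. We show that such a server may need exponentially many rounds.

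Our **contributions**, for convex smooth local losses with a strongly convex average, are as follows.

- **A sharp threshold.** Suppose the clients share a minimizer. For relative error $\alpha<\kappa^{-1/2}$, we give an accelerated server and a matching lower bound in high dimension and at high accuracy. For $\alpha>\kappa^{-1/2}$ and fixed $\alpha,\kappa,K$, halving the excess loss takes $e^{\Theta(d)}$ rounds (Theorems 1–3).
- **The accuracy lost to heterogeneity.** Below the threshold, we determine the unavoidable excess loss up to a factor $1-1/\kappa$. If every local loss is strongly convex, as in [1], it is $\Theta(\alpha^2\kappa\Gamma)$ for all $\alpha<1$. These statements concern subexponentially many rounds. In the second setting, exponentially many rounds remove the dependence on $\kappa$ (Theorems 1, 2 and 4).
- **An exponential lower bound without heterogeneity.** Minimizing one ill-conditioned loss can require $\Omega(2^d)$ masked gradients where $O(d^2\log(d/\alpha))$ exact gradients suffice (Theorem 5).

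Section 2 reviews earlier work, and Section 3 defines the model. Section 4 presents the algorithm and the ideas behind the lower bounds. Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

We use the following **notation**:

- $\|\cdot\|$ is the Euclidean norm on $\mathbb R^d$.
- $F_k$ is the loss of client $k$, and $F=\frac1K\sum_kF_k$. Their minimum values are $F_k^*$ and $F^*$, and $w^*$ minimizes $F$.
- $\mathcal E(w)=F(w)-F^*$ is the excess loss. Training starts at $0$, and $\Delta=\mathcal E(0)$.
- $\Gamma=F^*-\frac1K\sum_kF_k^*\ge0$ measures heterogeneity. It vanishes exactly when $w^*$ minimizes every $F_k$.

## 2. Preliminary and related work

### 2.1. Update-proportional masking

A vector $\tilde g$ has *relative error* at most $\alpha$ with respect to $g$ if

$$\|\tilde g-g\|\le\alpha\|g\|.\tag{1}$$

A client in [1] sends $y=g+r$ with $\|r\|=c\|g\|$ and $\angle(y,g)\le\theta$. For $c<1$, this gives (1) with $\alpha=c$.

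For $c\ge1$ and $\theta<\pi/2$, a fixed rescaling gives (1) with $\alpha=\sin\theta$. Indeed, let $\|g\|=1$ and $\phi=\angle(y,g)$. Then $\|y\|=m(\phi):=\cos\phi+\sqrt{c^2-\sin^2\phi}$. For $\sigma=\cos\theta/m(\theta)\le1$,

$$\|\sigma y-g\|^2=1+\sigma^2(c^2-1)-2\sigma(1-\sigma)m(\phi)\cos\phi .$$

This is largest at $\phi=\theta$, where it equals $\sin^2\theta$. If layers are masked separately, summing squares gives (1) with the largest of their errors.

### 2.2. Optimization with perturbed gradients

**A single loss.** Condition (1) goes back to Polyak [3]. Accelerated methods tolerating $\alpha=O(\kappa^{-1/2})$ appear in [5,6]. Vasin and Gasnikov [7] report acceleration for $\alpha=O(\kappa^{-1/4})$ and rule it out for linear-span methods when $\alpha\log\kappa\to\infty$. These thresholds concern the loss of acceleration, whereas ours concerns the loss of any dimension-free guarantee.

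When $\Gamma=0$, the average of the clients' reports has relative error at most $\alpha\sqrt\kappa$. Applying the above upper bounds to that average covers only $\alpha=O(\kappa^{-3/4})$.

With exact gradients, the center-of-gravity method halves the distance to the minimizer in $O(d\log\kappa)$ queries [13]. Such methods tolerate sufficiently small additive errors [14].

**Several clients.** Contractive compressors satisfy (1). Beznosikov et al. [9] showed that gradient descent on their average can diverge, and repaired this with error feedback, which changes the vector that a client compresses. Our lower bounds concern all servers that receive masked gradients.

Allouah et al. [10] obtained a breakdown point and an error floor of a similar algebraic form for Byzantine clients. Gaucher et al. [11] study acceleration in that setting through inexact gradients. Sangsiri and Tao [12] study adversarial perturbations with a fixed distortion bound. The differential privacy of norm-dependent Gaussian noise is analyzed in [8].

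**Techniques.** Our algorithm modifies Nesterov's method [4]. Random rotations are a standard tool for lower bounds [15], and hiding a direction inside oracle error is known for function values [16]. Affine oracles and potential theory, used in Theorem 3, appear in [7] for a single loss. The recursion in Theorem 5 is in the spirit of the Klee–Minty construction [17].

## 3. Problem setup

### 3.1. Threat model

- **Server.** The server may be randomized and has unlimited computation. It knows $\alpha,L,\mu$ and upper bounds on $\Delta,\Gamma$. In each round it sends each client a point of $\mathbb R^d$, possibly a different point to each, and sees all replies separately. After $T$ rounds it outputs $\hat w$.
- **Masks.** A client queried at $w$ returns a vector satisfying (1) for $g=\nabla F_k(w)$, with $0<\alpha<1$. Any rule for choosing such replies is an *admissible mask*. Function values are not reported.

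### 3.2. Design goals

- **Utility.** The excess loss should be small for every admissible mask.
- **Efficiency.** The number of rounds should be independent of $d$, or at least subexponential in $d$.

We study these two goals only. We do not claim that (1) implies differential privacy.

## 4. Our approach

### 4.1. Overview

**Below the threshold.** Smoothness bounds the squared error of the averaged report by $2\alpha^2L(\mathcal E+\Gamma)$. The potential function of an accelerated method can absorb an error of this form whenever $\alpha^2L<\mu$.

**Above the threshold.** Let two clients' losses be half the squared distances to two lines that cross at a small angle. The lines pass through two known points and meet far away, in a random direction. At almost every query, each client can behave as if its known point were its only minimizer. The server then learns nothing about the direction of the crossing.

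**Identical clients.** We nest $d$ curved valleys inside a convex function. The slope along one valley is masked until the server has found the floors of all narrower valleys. Moving along it displaces those floors, so the work doubles at each level.

### 4.2. The server algorithm

Put $s=\alpha\sqrt\kappa$ and $q=\kappa^{-1/2}$. For $s<1$, define

$$\gamma=\frac{1-s^2}{\sqrt\kappa},\qquad \Gamma_\alpha=\frac{s^2}{1-s^2}\,\Gamma .$$

**Algorithm 1** Accelerated aggregation of masked gradients

*Input:* $n\ge1$. Set $x_0=z_0=0$. For $t=0,\dots,2n-1$:

1. Set $b=2s^2/(1+s^2)$ if $t<n$, and $b=s^2$ otherwise.
2. Broadcast $y_t=\dfrac{(1-q+qb)x_t+q(1-q)z_t}{1+qb-q^2}$, and let $\tilde g_t$ be the average reply.
3. Set $x_{t+1}=y_t-\tilde g_t/L$ and $z_{t+1}=(1-q)z_t+qy_t-(q/\mu)\tilde g_t$.

*Output:* $\hat w=\frac1n\sum_{t=n}^{2n-1}x_t$.

## 5. Theoretical analysis

### 5.1. Assumptions

**Assumption 1.** Each $F_k$ is convex, has an $L$-Lipschitz gradient, and attains its minimum.

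**Assumption 2.** $F$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge4$.

**Assumption 3.** Each $F_k$ is $\mu$-strongly convex.

Assumptions 1 and 2 hold throughout, and Assumption 3 is used only where stated. An *instance* consists of losses and an admissible mask. In the lower bounds of Theorems 2–4, $K$ is any even number, $d\ge3$, and probabilities refer to the server's randomness.

### 5.2. Convergence analysis

**The threshold.** We first give the upper bound.

**Theorem 1.** *If $s<1$, then for every admissible mask, Algorithm 1 satisfies*

$$\mathcal E(\hat w)\le\Big(1+\frac4{\gamma n}\Big)\Gamma_\alpha+\frac{2\Delta}{\gamma n}\,e^{-\gamma n/2}.\tag{2}$$

**Proof.** Given in Appendix A.

**Remark 1.** For fresh independent zero-mean noise of relative norm $c$, the same proof gives (2) in expectation with $\alpha=c/\sqrt K$, provided $c<\sqrt{K/\kappa}$. The lower bounds below do not apply to such noise. They show that without a distributional assumption, adding clients does not raise the threshold.

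**Theorem 2.** *Let $s\ne1$ and $0<\eta<1$. There is $\beta=\beta(\alpha,\kappa,\eta)>0$ such that, for every $T$-round server, some instance with quadratic losses has the following property with probability at least*

$$1-4(KT+1)e^{-\beta(d-2)}.\tag{3}$$

*(a) If $s>1$, then $\mathcal E(\hat w)\ge(1-\eta)\Delta$. Here $\Gamma=0$, and $\Delta>0$ can be prescribed.*

*(b) If $s<1$, then $\mathcal E(\hat w)\ge(1-\eta)(1-1/\kappa)\Gamma_\alpha$. Here $\Gamma>0$ can be prescribed.*

*Conversely, if $\Gamma=0$, then for every $\alpha<1$ a server can halve a known bound on its distance to $w^*$ in $(12\kappa/(1-\alpha))^d$ rounds.*

**Proof.** Given in Appendix B.

**Remark 2.** In part (a), all local updates and all noise vanish at the optimum. This is the situation in which [1] predicts no loss of accuracy. The optimum can indeed be recovered, but in the worst case only after exponentially many rounds. For $\kappa=10^4$, this already happens with a filter angle of $0.6^\circ$.

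**Theorem 3.** *Let $s<1$ and fix $K$ and $T$. For all sufficiently large $d$ and every $T$-round server, there is an instance with quadratic losses, $\Gamma=0$ and $\Delta>0$ on which*

$$\mathcal E(\hat w)\ge\frac\Delta\kappa\,e^{-20\gamma T}$$

*with probability at least $0.9$.*

**Proof.** Given in Appendix C.

**Remark 3.** For $\Gamma=0$ and $\varepsilon\le\kappa^{-2}$, the optimal dimension-free number of rounds to reach $\mathcal E\le\varepsilon\Delta$ is therefore

$$\Theta\!\left(\frac{\sqrt\kappa}{1-\alpha^2\kappa}\log\frac1\varepsilon\right),$$

with absolute constants over the whole range $\alpha^2\kappa<1$. Letting $s\uparrow1$ shows that no dimension-free bound exists at $s=1$. Algorithm 1 uses only the averaged reply, so individual replies and individual queries do not improve this order.

**Strongly convex clients.** Under Assumption 3 each local minimizer is close to $w^*$ when $\Gamma$ is small. The exponential barrier then appears in the attainable accuracy.

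**Theorem 4.** *Suppose Assumption 3 holds, and let $0<\alpha<1$ and $\eta>0$.*

*(a) Some server attains $\mathcal E(\hat w)\le6\alpha^2\kappa\Gamma+\eta$ in a number of rounds independent of $d$ and $K$.*

*(b) For every $T$-round server and every $\Gamma>0$, some quadratic instance gives $\mathcal E(\hat w)\ge\alpha^2\kappa\Gamma/8$ with probability at least (3), where $\beta=\beta(\alpha)>0$.*

*(c) With the other parameters fixed, some server attains $\mathcal E(\hat w)\le\frac{2\alpha}{1-\alpha}\Gamma+\eta$ in $e^{O(d)}$ rounds.*

**Proof.** Given in Appendix D.

**Identical clients.** When all losses coincide, gradient descent converges at a rate polynomial in $\kappa$. The last theorem shows that this cannot be exchanged for a polynomial dependence on $d$ and $\log\kappa$.

**Theorem 5.** *For every $0<\alpha<1$ and $d\ge2$, there are $L,\mu$ with $\log\kappa=O(d\log(d/\alpha))$ such that the following holds. For every server with $KT\le2^d/100$, there is an instance with $F_1=\dots=F_K$ and $w^*\neq0$ on which*

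$$\|\hat w-w^*\|\ge0.99\,\|w^*\|$$

*with probability at least $2/5$.*

**Proof.** Given in Appendix E.

**Remark 4.** The bound holds even for $\alpha=2^{-d}$. In that case $\log\kappa=O(d^2)$, and $O(d^3)$ exact gradients would halve the distance.

## 6. Conclusion and future work

Under worst-case update-proportional masking, FL with a common minimizer passes from an accelerated rate to exponential round complexity at $\alpha=\kappa^{-1/2}$. With heterogeneous data, the best efficiently attainable excess loss diverges as this threshold is approached. Even identical clients lose the guarantees of cutting-plane methods.

We have not matched the constant in the exponent of Theorem 2. It also remains to treat updates made of several local steps, and masks drawn once from an isotropic distribution and then reused.

## Appendix A. Proof of Theorem 1

Let $e=\tilde g-\nabla F(y)$ be the error of the averaged reply at $y$. Smoothness gives $\|\nabla F_k(y)\|^2\le2L(F_k(y)-F_k^*)$. Hence

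$$\|e\|^2\le\frac{\alpha^2}K\sum_k\|\nabla F_k(y)\|^2\le2s^2\mu\,(\mathcal E(y)+\Gamma).\tag{A.1}$$

The rest of the proof uses only (A.1) and the smoothness and strong convexity of $F$.

Translate so that $w^*=0$, and consider one iteration $(x,z)\mapsto(x_+,z_+)$. Write $g=\nabla F(y)$, $v=(1-q)z+qy$ and $Z=\frac\mu2\|z\|^2$. Since $q^2/\mu=1/L$,

$$\mathcal E(x_+)\le\mathcal E(y)-\frac{\langle g,\tilde g\rangle}L+\frac{\|\tilde g\|^2}{2L},\qquad Z_+=\frac\mu2\|v\|^2-q\langle\tilde g,v\rangle+\frac{\|\tilde g\|^2}{2L}.$$

Adding these and using convexity of $\|\cdot\|^2$ gives

$$\mathcal E(x_+)+Z_+\le\mathcal E(y)+(1-q)Z+\frac{q\mu}2\|y\|^2-q\langle g,v\rangle-q\langle e,z_+\rangle.\tag{A.2}$$

Step 2 of the algorithm ensures $(1-q+qb)(y-x)=q(v-y)$. Combine the inequalities

$$\mathcal E(y)\le\mathcal E(x)+\langle g,y-x\rangle,\qquad \mathcal E(y)\le\langle g,y\rangle-\frac\mu2\|y\|^2$$

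with weights $1-q+qb$ and $q$. This yields

$$(1+qb)\mathcal E(y)\le(1-q+qb)\mathcal E(x)+q\langle g,v\rangle-\frac{q\mu}2\|y\|^2.\tag{A.3}$$

By Young's inequality and (A.1),

$$-\langle e,z_+\rangle\le\frac{b\|e\|^2}{2s^2\mu}+\frac{s^2}bZ_+\le b(\mathcal E(y)+\Gamma)+\frac{s^2}bZ_+.\tag{A.4}$$

Add (A.2), (A.3) and $q$ times (A.4). The terms in $\mathcal E(y)$ cancel. With $W=\mathcal E(x)+(1-qs^2/b)Z\ge0$, we obtain

$$W_+\le W-q(1-b)\mathcal E(x)-q(1-s^2/b)Z+qb\Gamma.\tag{A.5}$$

In the first phase, both $1-b$ and $1-s^2/b$ are at least $(1-s^2)/2$, and $b\le2s^2$. Thus $W_+\le(1-\gamma/2)W+2\gamma\Gamma_\alpha$. Since $W_0\le2\Delta$,

$$W_n\le2\Delta e^{-\gamma n/2}+4\Gamma_\alpha .$$

Changing $b$ to $s^2$ does not increase $W$, and (A.5) becomes $W_+\le W-\gamma(\mathcal E(x)-\Gamma_\alpha)$. Summing over the second phase and using convexity gives $\mathcal E(\hat w)\le\Gamma_\alpha+W_n/(\gamma n)$, which implies (2). □

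## Appendix B. Proof of Theorem 2

For the lower bounds in Theorems 2–4, we rescale so that $L=1$ and $\mu=1/\kappa$.

### B.1. Hiding a small instance in high dimension

**Lemma 1.** *Let $f_\pm$ be convex quadratics on $\mathbb R^m$ that attain their minima. Suppose their Hessians satisfy $A_\pm\preceq I$ and $f=(f_++f_-)/2$ is $\mu$-strongly convex. Let $V_0\subseteq V_1\subseteq\cdots$ be subspaces, and let $\alpha'<\alpha$. Suppose maps $G_\pm$ satisfy*

$$G_\pm(y)\in V_{t+1},\qquad\|G_\pm(y)-\nabla f_\pm(y)\|\le\alpha'\|\nabla f_\pm(y)\|\qquad(y\in V_t).$$

*Let $0<\delta\le(\alpha-\alpha')/2$ and $d>m$. For every $T$-round server, there is a quadratic instance in $\mathbb R^d$, with the same $\Delta$ and $\Gamma$ as $f_\pm$, on which*

$$\mathcal E(\hat w)\ge\frac{\min_{V_T}f-f^*}{1+\delta^2}$$

*with probability at least $1-2m(KT+1)e^{-(d-m)\delta^2/(4m)}$. The instance satisfies Assumption 3 if $f_\pm$ do.*

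**Proof.** Let $U:\mathbb R^m\to\mathbb R^d$ be a uniformly random linear isometry. Give half the clients each of the losses

$$F_\pm(w)=f_\pm(U^\top w)+\tfrac12\|w-UU^\top w\|^2 .$$

They inherit the stated properties.

Write a query of round $t+1$ as $w=U(y+h)+o$, where $y\in V_t$, $h\in V_t^\perp$ and $U^\top o=0$. Call it *good* if $\|h\|\le\delta\|o\|$. Treat the output as a query with $t=T$. Define the *ideal reply* as

$$UG_\pm(y)+w-Uy .$$

The true gradient is $U(\nabla f_\pm(y)+A_\pm h)+o$, whose norm is at least $\|o\|$. At a good query, the error of the ideal reply is at most

$$\alpha'\|\nabla f_\pm(y)\|+\|h\|\le\alpha'\|\nabla F_\pm(w)\|+2\|h\|\le\alpha\|\nabla F_\pm(w)\|.$$

The mask returns the ideal reply at good queries and the exact gradient otherwise. It is therefore admissible.

Now consider the interaction in which all replies are ideal. It agrees with the real one until the first query that is not good. By induction, its queries in round $t+1$ depend only on the server's coins and $U|_{V_t}$. Given these, $U|_{V_t^\perp}$ is a uniform isometry into $(UV_t)^\perp$, a space of dimension at least $d-m$.

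Thus, in an orthonormal basis of $V_t^\perp$, each coordinate of $h$ is distributed as $\|w-Uy\|$ times a coordinate of a uniform unit vector. A coordinate of a uniform unit vector in $\mathbb R^N$ exceeds $a$ in absolute value with probability at most $2e^{-Na^2/2}$ [19]. Take $a=\delta/\sqrt{2m}$. If no coordinate exceeds this bound, then $\|h\|^2\le\frac{\delta^2}2(\|h\|^2+\|o\|^2)$, and the query is good. A union bound gives the stated probability.

For a good output, the triangle and Cauchy–Schwarz inequalities give

$$\sqrt{2(f(y)-f^*)}\le\sqrt{2(f(y+h)-f^*)}+\delta\|o\|\le\sqrt{1+\delta^2}\,\sqrt{2\mathcal E(\hat w)}.$$

Finally, fix $U$ by averaging. □

### B.2. A planar instance

Write $\alpha'=\sin\theta$. For $r,\lambda_0>0$ and $\lambda_1,\lambda_2\ge0$, let

$$f_\pm(y_1,y_2)=\frac{\lambda_0}2\big((r\pm y_1)\cos\theta-y_2\sin\theta\big)^2+\frac{\lambda_1}2y_2^2+\frac{\lambda_2}2(r\pm y_1)^2.\tag{B.1}$$

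Both functions have minimum value zero. Let every $V_t$ be the line $y_2=0$. On this line,

$$\nabla f_\pm=(r\pm y_1)\big(\pm(\lambda_0\cos^2\theta+\lambda_2),\,-\lambda_0\sin\theta\cos\theta\big).$$

This vector makes an angle of at most $\theta$ with the line. Its projection $G_\pm$ onto the line therefore has relative error at most $\alpha'$.

The mean Hessian is $\operatorname{diag}(\lambda_0\cos^2\theta+\lambda_2,\ \lambda_0\sin^2\theta+\lambda_1)$. The origin minimizes $f$ on the line, and minimizing over $y_2$ gives

$$\min_{V_T}f-f^*=\Delta=\frac{r^2\lambda_0^2\sin^2\theta\cos^2\theta}{2(\lambda_0\sin^2\theta+\lambda_1)},\qquad\Gamma=\frac{r^2}2\Big(\frac{\lambda_0\lambda_1\cos^2\theta}{\lambda_0\sin^2\theta+\lambda_1}+\lambda_2\Big).\tag{B.2}$$

For $\alpha'^2\le\mu$, choose

$$\lambda_0=\frac{1-\mu}{1-\alpha'^2},\qquad\lambda_1=\frac{\mu-\alpha'^2}{1-\alpha'^2},\qquad\lambda_2=0 .$$

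Since $\lambda_0+\lambda_1=1$, both Hessians are at most $I$. Their mean is $\operatorname{diag}(1-\mu,\mu)\succeq\mu I$.

If $s>1$, take $\alpha'=\sqrt\mu<\alpha$. Then $\Gamma=0$, and Lemma 1 with $m=2$ and small $\delta$ proves (a), with $\beta=\delta^2/8$.

If $s<1$, then (B.2) gives

$$\frac\Delta\Gamma=\Big(1-\frac1\kappa\Big)\frac{\alpha'^2\kappa}{1-\alpha'^2\kappa}.$$

Take $\alpha'$ close to $\alpha$ and then $\delta$ small to obtain (b). In both cases, $r$ sets the prescribed scale.

### B.3. The converse

If $\Gamma=0$, every $\nabla F_k$ vanishes at $w^*$. The average norm $N(w)$ of the replies at $w$ then satisfies

$$(1-\alpha)\mu\|w-w^*\|\le N(w)\le2L\|w-w^*\|.$$

Given a ball of radius $R$ containing $w^*$, query a net of mesh $(1-\alpha)R/(4\kappa)$. There is such a net with at most $(12\kappa/(1-\alpha))^d$ points. The point with the smallest $N$ is within $R/2$ of $w^*$. □

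## Appendix C. Proof of Theorem 3

Choose $\alpha'=\sin\theta\in(0,\alpha)$ with $1-\alpha'^2\kappa\le\frac{15}{14}(1-s^2)$. Put $\phi_0=\arcsin\sqrt\mu$ and $\sigma=\tan\theta/\tan\phi_0<1$. Then

$$1-\sigma^2=\frac{1-\alpha'^2\kappa}{1-\alpha'^2}\le\frac{10}7(1-s^2).$$

Let $E=\{\omega\in\mathbb C:|\omega-\mu|\le\sigma\mu\}\cup[\mu,\tfrac12]$. Note that $0\notin E$.

**A polynomial inequality.** Let $g_E$ be the Green function of the complement of $E$ with pole at infinity, extended by zero on $E$. It is continuous and subharmonic on $\mathbb C$, and $g_E\le g_J$ for the interval $J=[\mu,\frac12]\subset E$ [18]. For this interval,

$$\cosh g_J(\omega)=\frac{|\omega-\mu|+|\omega-\frac12|}{\frac12-\mu}\le1+8|\omega-\mu|.$$

Thus $g_E\le4\sqrt{e\mu}\le7\sqrt\mu$ on the circle $|\omega-\mu|=e\mu$. The maximum principle on the annulus $\sigma\mu<|\omega-\mu|<e\mu$ gives

$$g_E(0)\le7\sqrt\mu\,\frac{\log(1/\sigma)}{1+\log(1/\sigma)}\le7\sqrt\mu\,(1-\sigma)\le10\gamma .$$

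Let $\nu$ be harmonic measure on $E$ seen from $0$. If $Q$ is a polynomial of degree at most $T$ with $Q(0)=1$, then $\log|Q|-Tg_E$ is subharmonic off $E$, including at infinity. Hence $\int\log|Q|\,d\nu\ge-Tg_E(0)$, and Jensen's inequality gives $\int|Q|^2d\nu\ge e^{-20\gamma T}$.

By Carathéodory's theorem, a finitely supported probability measure on $E$ has the same moments $\int\omega^i\bar\omega^j\,d\nu$ for $i,j\le T$. Its points $\omega_i$ and weights $\nu_i$ satisfy, for all such $Q$,

$$\sum_i\nu_i|Q(\omega_i)|^2\ge e^{-20\gamma T}.\tag{C.1}$$

**The instance.** Every $\omega\in E$ can be written as

$$\omega=\sin\phi\,(\sin\phi+\zeta\tan\theta\cos\phi),\qquad\phi_0\le\phi\le\pi/4,\quad|\zeta|\le1 .$$

Use $\phi=\phi_0$ on the disc and $\zeta=0$ on the interval. For each $\omega_i$, take a block $\mathbb C^2\cong\mathbb R^4$. Omitting the block index, define

$$a_\pm=(\pm\cos\phi,\sin\phi),\qquad b_\pm=a_\pm+\zeta\tan\theta\,(\mp\sin\phi,\cos\phi),$$

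$$A_\pm=a_\pm a_\pm^\top,\qquad B_\pm=\cos^2\theta\;b_\pm a_\pm^\top,\qquad y^*=\sqrt{\nu_i}\,(0,1).$$

On the direct sum of the blocks, put $f_\pm(y)=\frac12\langle y-y^*,A_\pm(y-y^*)\rangle$ and $G_\pm(y)=B_\pm(y-y^*)$.

The mean Hessian has blocks $\operatorname{diag}(\cos^2\phi,\sin^2\phi)\succeq\mu I$. Moreover $A_\pm\preceq I$, $\Gamma=0$ and $0<\Delta\le1/4$. The maps $G_\pm$ have relative error at most $\alpha'$, because

$$\|\cos^2\theta\,b_\pm-a_\pm\|^2=\sin^4\theta+|\zeta|^2\sin^2\theta\cos^2\theta\le\sin^2\theta .$$

Let $V_0=\{0\}$, and let $V_t$ consist of the vectors whose $i$th block is

$$\sqrt{\nu_i}\,\sin\phi\,\big(P_+(\omega_i)b_++P_-(\omega_i)b_-\big),$$

where $P_\pm$ are complex polynomials of degree less than $t$, common to all blocks. We have

$$a_\pm^\top b_\pm=1,\qquad a_\pm^\top b_\mp=2\omega_i-1,\qquad a_\pm^\top y^*=\sqrt{\nu_i}\sin\phi .$$

Therefore $G_\pm(V_t)\subseteq V_{t+1}$.

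For $y\in V_T$, the second coordinate of block $i$ of $y^*-y$ is $\sqrt{\nu_i}\,Q(\omega_i)$, where $Q(\omega)=1-\omega(P_+(\omega)+P_-(\omega))$. By (C.1),

$$\min_{V_T}f\ge\frac\mu2e^{-20\gamma T}\ge2\mu\Delta e^{-20\gamma T}.$$

Lemma 1 completes the proof for large $d$. □

## Appendix D. Proof of Theorem 4

Write $\bar F=\frac1K\sum_kF_k^*$. Condition (1) places $g$ in the ball with center $\tilde g/(1-\alpha^2)$ and radius $\alpha\|\tilde g\|/(1-\alpha^2)$. Thus

$$\frac{\|\tilde g\|^2}{1+\alpha}\le\langle g,\tilde g\rangle\le\frac{\|\tilde g\|^2}{1-\alpha}.$$

For $0<\xi\le1/2$, smoothness and convexity show that the step $w_+=w-(\xi/L)\tilde g$ on client $k$ satisfies

$$\Big(\frac1{1+\alpha}-\frac\xi2\Big)\frac\xi L\|\tilde g\|^2\le F_k(w)-F_k(w_+)\le\frac1{1-\alpha}\,\frac\xi L\|\tilde g\|^2.\tag{D.1}$$

Under Assumption 3, each step multiplies $F_k-F_k^*$ by at most $1-\xi(1-\alpha)^2/(2\kappa)$. The server can run these descents on all clients in parallel.

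**(a)** If $s^2\le1/2$, use Theorem 1. Otherwise, let $\bar p$ be the average of the local minimizers. Assumption 3 and Jensen's inequality give $\frac\mu2\|w^*-\bar p\|^2\le\Gamma$. Local descent produces a point $p$ arbitrarily close to $\bar p$ in a number of rounds independent of $d$ and $K$.

The function $\Phi(w)=F(w)+\alpha^2L\|w-p\|^2$ is $3L$-smooth and $2\alpha^2L$-strongly convex. Let $\Gamma'=\Phi^*-\bar F\ge0$. Evaluating $\Phi$ at $w^*$ gives $\Gamma'\le(1+2s^2)\Gamma+o(1)$ as $p\to\bar p$.

The server knows the gradient of the added term. Its error in $\nabla\Phi$ therefore satisfies

$$\|e\|^2\le2\alpha^2L(F-\bar F)\le2\alpha^2L(\Phi-\Phi^*+\Gamma').$$

This is (A.1) for $\Phi$, with $s^2$ replaced by $1/2$. By Appendix A, Algorithm 1 gives $\Phi(\hat w)-\Phi^*\le\Gamma'+o(1)$ as $n\to\infty$, uniformly in $d$ and $K$. Hence

$$\mathcal E(\hat w)\le2\Gamma'-\Gamma+o(1)\le(1+4s^2)\Gamma+o(1)\le6s^2\Gamma+o(1).$$

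**(b)** In (B.1), take $\lambda_0=1-\mu$, $\lambda_1=\lambda_2=\mu$ and $\alpha'=\alpha/\sqrt2$. Both Hessians lie between $\mu I$ and $I$. By (B.2),

$$\Delta/\Gamma=(1-\mu)^2\kappa\,\alpha'^2(1-\alpha'^2)\ge\tfrac9{64}\alpha^2\kappa .$$

Apply Lemma 1 with $\delta=(\alpha-\alpha')/2<0.15$.

**(c)** From a point $w$, run each local descent for enough steps to reduce $F_k-F_k^*$ by the factor $\xi$. Let $S(w)$ be the average over clients of $\sum(\xi/L)\|\tilde g\|^2$, summed along the descent. By (D.1),

$$(1-\alpha)(1-\xi)(F(w)-\bar F)\le S(w)\le\Big(\frac1{1+\alpha}-\frac\xi2\Big)^{-1}(F(w)-\bar F).$$

Minimize $S$ over a $\xi$-net of the ball of radius $\sqrt{2\Delta/\mu}$ about $0$, using the known bound on $\Delta$. This takes $e^{O(d)}$ rounds. Some net point has $F-\bar F\le\Gamma+L\xi^2/2$. The selected point therefore has $F-\bar F\le\frac{1+\alpha}{1-\alpha}\Gamma+o(1)$ as $\xi\to0$. Subtracting $\Gamma$ proves (c). □

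## Appendix E. Proof of Theorem 5

We construct a random loss $H$, shared by all clients, and allow the server $KT$ sequential queries. For a sufficiently large absolute constant $C$, put

$$p=\frac1{2d^2},\qquad M=Cd^2,\qquad B=\frac{1+dM}p,\qquad\rho=\frac\alpha{224M^2B^2}.$$

We use the scaled coordinates $u_j=w_j/\rho^{2j}$. For $2\le j\le d+1$, define

$$D_j(u,u')=\max_{i<j}B^{j-i}|u_i-u_i'|.$$

Thus $D_{j+1}=B\max\{D_j,|u_j-u_j'|\}$ for $j\le d$.

### E.1. Random targets

Let $\xi_1$ be a uniform random sign. For $j\ge2$, we define a target $\xi_j(u)\in[-1,1]$ that depends only on $u_1,\dots,u_{j-1}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[\frac1{2d},1-\frac1{2d}]$, with $\chi'=O(d)$ and $\chi''=O(d^2)$. Set

$$\xi_j(u)=\cos\Big(2\pi\sum_{b=0}^{d-1}\sum_{n\in\mathbb Z^{j-1}}\sigma_{j,b,n}\prod_{i<j}\chi\big(8B^{j-i}u_i-b/d-n_i\big)\Big).$$

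The variables $\sigma_{j,b,n}$ are uniform on $[0,1]$ and independent of one another and of $\xi_1$.

Each product is supported in a *cell* of $D_j$-diameter $1/8$. Cells with the same $b$ are disjoint, so at most $d$ products are nonzero at any point. Consequently,

$$|\partial_i\xi_j|\le MB^{j-i},\qquad|\partial_i\partial_k\xi_j|\le M^2B^{2j-i-k}\qquad(i,k<j).\tag{E.1}$$

At every $u$, at least one product equals $1$. Indeed, each of the $j-1<d$ numbers $8B^{j-i}u_i$ is at distance less than $1/(2d)$ from $\mathbb Z+b/d$ for at most one $b$.

### E.2. The loss

Fix a smooth odd function $\tau$ with $\tau(u)=u$ on $[-2,2]$, $0\le\tau'\le1$, $|\tau''|\le1/4$ and $|\tau|\le8$. Define

$$h(u,\xi)=\frac{u^2}2-\xi\tau(u)+\frac{\xi^2}2,\qquad H(w)=\sum_{j=1}^d\rho^j\,h(u_j,\xi_j(u)).$$

For $|\xi|\le1$,

$$\tfrac34\le h_{uu}\le\tfrac54,\qquad|h_{u\xi}|\le1,\qquad h_{\xi\xi}=1,\qquad|h_\xi|\le9 .$$

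If $|u|\le2$, then $h_u=-h_\xi=u-\xi$. If $|u|>2$, then $|h_u|\ge|u|-1$ and $|h_\xi|\le|u|+1$. In both cases,

$$|h_\xi|\le3|h_u|.\tag{E.2}$$

Take a direction $v$ in the scaled coordinates, and put $m_j=M\sum_{i<j}B^{j-i}|v_i|$. By (E.1), the first and second derivatives of $\xi_j$ along $v$ are bounded in absolute value by $m_j$ and $m_j^2$. Using $2|v_j|m_j\le v_j^2/4+4m_j^2$, the second derivative of $h(u_j,\xi_j(u))$ along $v$ lies in

$$\big[\tfrac12v_j^2-14m_j^2,\ \tfrac32v_j^2+14m_j^2\big].$$

Young's convolution inequality gives

$$\sum_j\rho^jm_j^2\le M^2\Big(\sum_{k\ge1}(B\sqrt\rho)^k\Big)^2\sum_j\rho^jv_j^2\le\frac1{56}\sum_j\rho^jv_j^2 .$$

In the original coordinates we conclude that

$$\tfrac14\operatorname{diag}(\rho^{-3j})\preceq\nabla^2H\preceq2\operatorname{diag}(\rho^{-3j}).$$

We may therefore take $\mu=\rho^{-3}/4$ and $L=2\rho^{-3d}$, so that $\log\kappa=O(d\log(d/\alpha))$.

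The minimizer is given recursively by $u_j=\xi_j(u)$, since $h_u=h_\xi=0$ there. In particular, $w_1^*=\rho^2\xi_1$ and $0.99\|w^*\|\le\rho^2$.

### E.3. The mask

Put $P_j=\rho^{-j}h_u(u_j,\xi_j)=\rho^{-j}(u_j-\xi_j\tau'(u_j))$. By (E.1) and (E.2),

$$\Big|\frac{\partial H}{\partial w_i}-P_i\Big|\le3M\sum_{j>i}(B\rho^2)^{j-i}|P_j|.$$

Hence $\|\nabla H-P\|\le6MB\rho^2\|P\|\le\frac\alpha8\|P\|$.

Say that a query *passes level* $j$ if $|u_j-\xi_j(u)|\le p$. The mask reads $\xi_d(u),\xi_{d-1}(u),\dots$ in this order and stops at the first level $\ell$ that is not passed. If all levels are passed, put $\ell=1$. The reply is

$$G_j=P_j\quad(j\ge\ell),\qquad G_j=\rho^{-j}u_j\quad(j<\ell).$$

It depends only on the query and the targets that were read.

If $\ell=1$, then $G=P$. Otherwise $|P_\ell|\ge p\rho^{-\ell}$, and

$$\|G-P\|\le2\rho^{1-\ell}\le\frac{2\rho}p\|P\|\le\frac\alpha8\|P\|.$$

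Thus $\|G-\nabla H\|\le\frac\alpha4\|P\|\le\alpha\|\nabla H\|$, and the mask is admissible.

### E.4. Counting queries

Let $\mathcal A_j$ be the set of queries that pass all of the levels $j,\dots,d$, and let $\mathcal A_{d+1}$ contain every query. The target $\xi_j$ is read exactly at the queries in $\mathcal A_{j+1}$. For $j\ge2$, let $N_j$ be the largest size of a subset of $\mathcal A_j$ with pairwise $D_j$-distances greater than $1$.

Fix $2\le j\le d$. Call a query in $\mathcal A_{j+1}$ *fresh* if its $D_j$-distance from every earlier query in $\mathcal A_{j+1}$ exceeds $1/8$. Since $B\ge8$, there are at most $N_{j+1}$ fresh queries. Call a fresh query *lucky* if $|u_j-\xi_j(u)|\le2p$, and let $\Lambda_j$ count the lucky queries.

**Lucky queries are rare.** At a fresh query, take a cell whose product equals $1$. No earlier reading of $\xi_j$ took place in that cell. Given the server's coins and all variables inspected before this reading, the variable of that cell is still uniform. Thus $\xi_j(u)$ is conditionally distributed as $\cos(2\pi X)$, with $X$ uniform on $[0,1]$.

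Under this law, an interval of length $4p$ has probability at most $\arccos(1-4p)/\pi\le\sqrt{2p}=1/d$. Freshness is determined before $\xi_j$ is read, so

$$\mathbb E\Lambda_j\le\frac1d\,\mathbb EN_{j+1}.\tag{E.3}$$

**The number of separated queries doubles.** We claim that

$$N_{j+1}\ge2N_j-\Lambda_j.\tag{E.4}$$

Let $S\subseteq\mathcal A_j$ attain $N_j$. For $u\in S$, let $\mathcal N(u)$ be the set of queries in $\mathcal A_{j+1}$ within $D_j$-distance $1/4$ of $u$. It contains $u$. Points from different sets $\mathcal N(u)$ have $D_j>1/2$, and hence $D_{j+1}>1$.

If some $u'\in\mathcal N(u)$ has $D_{j+1}(u,u')>1$, keep both $u$ and $u'$.

Otherwise keep only $u$, and let $u'$ be the earliest query in $\mathcal N(u)$. Then $D_j(u,u')\le1/B\le1/8$ and $|u_j-u_j'|\le1/B$. An earlier query in $\mathcal A_{j+1}$ within $D_j$-distance $1/8$ of $u'$ would also belong to $\mathcal N(u)$, so $u'$ is fresh. By (E.1),

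$$|u_j'-\xi_j(u')|\le p+\frac1B+\frac{dM}B=2p .$$

Thus $u'$ is lucky. The sets $\mathcal N(u)$ are disjoint, so this second case occurs at most $\Lambda_j$ times. The kept queries have pairwise $D_{j+1}$-distances greater than $1$, which proves (E.4).

**Conclusion.** By (E.3) and (E.4), $\mathbb EN_j\le\frac12(1+\frac1d)\,\mathbb EN_{j+1}$. Since $N_{d+1}\le KT$,

$$\Pr(\mathcal A_2\ne\emptyset)\le\mathbb EN_2\le\frac{2e\,KT}{2^d}<0.06 .$$

The sign $\xi_1$ is not read until a query enters $\mathcal A_2$. The event $\mathcal A_2=\emptyset$, and the output on that event, are therefore independent of $\xi_1$. With probability at least $0.47$,

$$\|\hat w-w^*\|\ge|\hat w_1-\rho^2\xi_1|\ge\rho^2\ge0.99\|w^*\|.$$

Fixing the random variables of the construction by averaging gives the required instance. □
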